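\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand\C{{\mathbb C}}
\newcommand\T{{\mathbb T}}
\newcommand\Z{{\mathbb Z}}
\newcommand\N{{\mathbb N}}
\newcommand\D{{\mathbb D}}
\newcommand\JJ{{\mathbb J}}
\newcommand\eps\varepsilon
\newcommand\spec{{\rm spec}\,}
\newcommand\spess{{\rm spec}_{\rm ess}\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{remark}
 {\par\medskip\noindent\refstepcounter{theorem}{\bf Remark \thetheorem}\ }
 {\hfill$\square$\par\medskip}
\newenvironment{proof}
 {\par\noindent{\bf Proof.}}{\hfill\rule{2mm}{2mm}\par\medskip}
\newenvironment{proofof}[1]
 {\par\noindent{\bf Proof of #1.}}{\hfill\rule{2mm}{2mm}\par\medskip}

\begin{document}
\title{\bf Finite sections of random Jacobi operators:\\ an elementary proof}
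\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\sc Abstract.} Let $A$ be a pseudoergodic Jacobi matrix whose
three diagonals vary independently over three compact sets, and let $A$ be
invertible on $\ell^p$ for some $p\in[1,\infty]$. Lindner and Roch proved
that $Ax=b$ can be solved by finite sections with specially chosen cut-offs,
after a shift by at most one row. In the bi-infinite case they assume
pseudoergodicity in both directions. Chandler-Wilde and Lindner later allowed
arbitrary cut-offs. Both proofs rest on the Fredholm, index and stability
theorems of limit operator theory. We give a short proof of the stronger
statement that needs none of these. It uses geometric sequences, the glueing
of vectors, and the fact that a square matrix and its transpose have the same
singular values.
\end{quote}

\section{Introduction}
Throughout, $U,V,W$ are non-empty compact subsets of $\C$, and $u^*,v^*,w^*$
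are the largest and $u_*,v_*,w_*$ the smallest moduli of their elements. We
put $\N=\{1,2,\dots\}$ and write $\D$ for the open unit disk and $\T$ for its
boundary.
\medskip

{\bf Infinite matrices. } Let $M=M(U,V,W)$ be the set of all bi-infinite
tridiagonal matrices $B=(B_{ij})$ that act by
\[
(Bx)_i\ =\ u_ix_{i-1}+v_ix_i+w_ix_{i+1},\qquad
(u_i,v_i,w_i)\in U\times V\times W,\quad i\in\Z .
\]
The compressions of these matrices to $\N$ form the set $M_+$, and their
compressions to $\{1,\dots,n\}$ form the set $M_n$. Each of these matrices is
a bounded operator on the corresponding space $\ell^p$, $1\le p\le\infty$.
The index of a Fredholm operator is the dimension of its kernel minus the
codimension of its range.
\medskip

{\bf Pseudoergodic operators. } Following Davies \cite{Davies}, a matrix in
$M$ or $M_+$ is called {\sl pseudoergodic} if, for every $\eps>0$, every
finite word over $U\times V\times W$ occurs, up to an error $\eps$ in each
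entry, as a block of consecutive triples $(u_i,v_i,w_i)$. This holds almost
surely if the triples are i.i.d.\ with support $U\times V\times W$. A matrix
in $M$ is {\sl bi-pseudoergodic} if each half-axis has this property.
\medskip

{\bf The finite section method (FSM). } Let $A$ be an invertible band matrix
on $\ell^p(\Z)$, and choose integers $l_n\to-\infty$ and $r_n\to+\infty$. The
FSM replaces $Ax=b$ by
\[
\sum_{j=l_n}^{r_n}A_{ij}\,x^{(n)}_j\ =\ b_i,\qquad l_n\le i\le r_n .
\]
It is {\sl applicable} if these systems are uniquely solvable for large $n$
and if, for each $b\in\ell^p$, their solutions are bounded in $\ell^p$ and
tend to $A^{-1}b$ componentwise. On $\ell^p(\N)$ one takes $l_n=1$.
\medskip

{\bf Historic remarks. } The main result of Lindner and Roch \cite{LR} is that
an invertible bi-pseudoergodic system can always be solved in this way, once
its rows have been shifted by a number $\kappa\in\{-1,0,1\}$ that is read off
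from an ellipse. Invertible semi-infinite pseudoergodic systems need no shift.
These are Algorithms 2.10 and 2.12 of \cite{LR}, together with its
Theorem~2.4 (we use the numbering of the arXiv versions). The cut-offs are
placed at long, almost constant stretches of the diagonals. Chandler-Wilde and
Lindner \cite{CWL} then showed that any cut-offs will do. Theirs is the closest
earlier work known to us.

Both proofs depend on four general results about band operators:
\begin{itemize}\itemsep0pt
\item the Fredholm theory of limit operators \cite{RRSbook};
\item the index theorem of Rabinovich, Roch and Roe \cite{RRR}, first proved by
$K$-theory;
\item the limit operator criterion for applicability of the FSM
\cite{RRSsubs,Lsubs};
\item the independence of invertibility, Fredholmness and index of $p$
\cite{Lwiener}.
\end{itemize}
To these, \cite{LR} adds Coburn's lemma on Toeplitz operators, and \cite{CWL}
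proves and adds a version of that lemma for $M_+$.
\medskip

{\bf The present proof. } We use none of these results. The finite matrices
are estimated first, and invertibility and index of the infinite ones follow.
If $\kappa\ne0$, it suffices to continue a vector by a decaying solution of a
recurrence with constant coefficients. If $\kappa=0$, such a continuation
changes only one corner entry of the finite matrix, and it changes the
transpose in the same way. Equality of the singular values of these two finite
matrices then does the work of the index theorem. This is the point that we
believe to be new. Otherwise we need only textbook facts: Atkinson's theorem,
Young's inequality for convolutions and the argument principle.

Two ideas are borrowed. The first is to glue two vectors across a zero entry,
which is the technique of \cite[(37), (38)]{CWL}; see also \cite{CCL} for the
Feinberg--Zee matrix. We apply it to a matrix and its reflected transpose, as
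in the Coburn lemma of \cite{CWL}, and to two copies of one finite matrix,
which is a variant of the treatment of finite matrices there. The second is
conjugation by exponential weights, due to Combes and Thomas \cite{CT}. That
lower bounds for localized matrices pass from one $\ell^p$ to another is also
known \cite{SS}. We prove everything that we use of these ideas.

\section{Main results}
\subsection{Notations}
For a triple $(u,v,w)\in U\times V\times W$ let
\[
P(t)\ :=\ ut^2+vt+w .
\]
If $P$ has no zero on $\T$, we put
\[
\kappa(u,v,w)\ :=\ 1-(\textrm{number of zeros of $P$ in $\D$, with
multiplicity})\ \in\ \{-1,0,1\}.
\]
The curve $E(u,w):=\{ut+w/t:t\in\T\}$ is an ellipse centered at $0$. It runs
counter-clockwise if $|u|>|w|$, runs clockwise if $|u|<|w|$, and is a segment
if $|u|=|w|$. Since $E(u,w)=-E(u,w)$, the polynomial $P$ has a zero on $\T$
exactly if $v\in E(u,w)$. Otherwise, by the argument principle, the curve
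$P(t)/t=v+ut+w/t$ has winding number $-\kappa$ about $0$. Hence
\begin{equation}\label{eq:cases}
\kappa(u,v,w)\ =\ \left\{\begin{array}{rll}
0&\textrm{if $v$ is outside $E(u,w)$,}&\textrm{case (a),}\\
-1&\textrm{if $v$ is inside $E(u,w)$ and $|u|>|w|$,}&\textrm{case (b),}\\
1&\textrm{if $v$ is inside $E(u,w)$ and $|u|<|w|$,}&\textrm{case (c).}
\end{array}\right.
\end{equation}
These are the three cases of \cite{LR}. With the shift $(Sx)_i=x_{i-1}$, the
section of $S^\kappa B$ on a finite or infinite interval $J\subseteq\Z$ is
\[
B_J\ :=\ (B_{i-\kappa,\,j})_{i,j\in J}.
\]
Both of our theorems have the following hypothesis.
\begin{itemize}
\item[(F)] Some pseudoergodic matrix in $M$ or in $M_+$ is a Fredholm operator
on $\ell^p$ for some $p\in[1,\infty]$.
\end{itemize}

\subsection{Fredholmness and invertibility}
\begin{theorem}\label{th:Fred}
Assume {\rm (F)}. Then $v\notin E(u,w)$ for all
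$(u,v,w)\in U\times V\times W$, and $\kappa=\kappa(u,v,w)$ is the same for all
these triples. In particular, $u_*>w^*$ if $\kappa=-1$, and $u^*<w_*$ if
$\kappa=1$. For each $q\in[1,\infty]$, every $B\in M$ is invertible on
$\ell^q(\Z)$, and every $B_+\in M_+$ is Fredholm of index $\kappa$ on
$\ell^q(\N)$. If $\kappa=0$, every $B_+\in M_+$ is invertible.
\end{theorem}

\subsection{The FSM with arbitrary cut-offs}
\begin{theorem}\label{th:FSM}
Assume {\rm (F)}, and let $\kappa$ be as in Theorem \ref{th:Fred}. There is a
constant $C$ such that, for all $B\in M$, all finite intervals $J$ and all
$q\in[1,\infty]$, the matrix $B_J$ is invertible with $\|B_J^{-1}\|_q\le C$.
Moreover, $\|B_J^{-1}\|_2\le\|A^{-1}\|_2$ for each pseudoergodic $A\in M$.

The FSM is applicable to $S^\kappa Bx=S^\kappa b$ on $\ell^q(\Z)$ for every
$B\in M$ and all cut-offs $l_n\to-\infty$, $r_n\to+\infty$. If $\kappa=0$, it
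is also applicable to $B_+x=b$ on $\ell^q(\N)$ for every $B_+\in M_+$ and all
$r_n\to+\infty$.
\end{theorem}

Theorem \ref{th:Fred} contains \cite[Theorem 2.4]{LR}. The passage to all
$B_+$ and to all cut-offs, and the comparison of the norms for $q=2$, go back
to \cite{CWL}. Our contribution is the proof. The main result of \cite{LR} is
the following special case.

\begin{corollary}\label{cor:LR}
Let $p\in[1,\infty]$.

{\bf a)} Let $A\in M$ be bi-pseudoergodic and invertible on $\ell^p(\Z)$. Take
any triple $(u,v,w)\in U\times V\times W$ and find $\kappa$ from
\eqref{eq:cases}. Then the FSM is applicable to $S^\kappa Ax=S^\kappa b$, in
particular with the cut-offs of \cite[Algorithm 2.10]{LR}.

{\bf b)} Let $A_+\in M_+$ be pseudoergodic and invertible on $\ell^p(\N)$. Then
$\kappa=0$, and the FSM is applicable to $A_+x=b$, in particular with the
cut-offs of \cite[Algorithm 2.12]{LR}.
\end{corollary}

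Indeed, (F) holds in both parts, and in b) the index of $A_+$ is zero.

\begin{remark}
Applied with $V-\lambda$ in place of $V$, Theorem \ref{th:Fred} also gives the
identities
\[
\spess A\ =\ \spec A\ =\ \spess A_+\ =\ \bigcup_{B\in M}\spec B
\]
of \cite[Theorem 2.1]{LR} for pseudoergodic $A\in M$ and $A_+\in M_+$. For if
$\lambda$ lies outside one of the four sets, then (F) holds for
$(U,V-\lambda,W)$, and so $\lambda$ lies outside all four.
\end{remark}

\section{Background theory and proofs}
The first lemma lets us change the exponent $p$, and it will also give the
convergence of the FSM.

\begin{lemma}\label{lem:weight}
Let $c>0$, and choose $\theta\in(0,1)$ with $(\theta^{-1}-1)(u^*+w^*)\le c/2$.
Let $T=(B_{ij})_{i\in I,j\in J}$ be a finite submatrix of some $B\in M$.
Suppose that, for one $p\in[1,\infty]$, we have $\|Tx\|_p\ge c\|x\|_p$ for all
$x\in\C^J$. Then
\begin{equation}\label{eq:decay}
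|x_k|\ \le\ \frac2c\,\sum_{i\in I}\theta^{|i-k|}\,|(Tx)_i|,\qquad
x\in\C^J,\ k\in J .
\end{equation}
Consequently $\|x\|_q\le C\|Tx\|_q$ for all $q\in[1,\infty]$, where
$C=\frac2c\,\frac{1+\theta}{1-\theta}$.
\end{lemma}
\begin{proof}
Let $D$ be multiplication by $(\theta^{|j-k|})_j$, on $\C^I$ or on $\C^J$.
Passing from $T$ to $DTD^{-1}$ keeps the entries with $i=j$ and multiplies
those with $|i-j|=1$ by $\theta$ or $\theta^{-1}$. So
$\|DTD^{-1}-T\|_p\le c/2$, and
\[
\tfrac c2\,|x_k|\ \le\ \tfrac c2\,\|Dx\|_p\ \le\ \|DTD^{-1}Dx\|_p\ \le\ \|DTx\|_1 .
\]
This is \eqref{eq:decay}. The last claim follows by Young's inequality.
\end{proof}

Pseudoergodicity enters only through the next lemma.

\begin{lemma}\label{lem:lower}
If {\rm (F)} holds, then there is a $c>0$ such that
\begin{equation}\label{eq:L}
\|Bz\|_2\ \ge\ c\,\|z\|_2\qquad\textrm{for all } B\in M,\ z\in\ell^2(\Z).
\end{equation}
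If $A\in M$ is pseudoergodic and invertible on $\ell^2(\Z)$, one can take
$c=1/\|A^{-1}\|_2$.
\end{lemma}
\begin{proof}
Let $A$ and $p$ be as in (F). There are $c_0>0$ and $m\in\N$ such that
$\|Az\|_p\ge c_0\|z\|_p$ for all finitely supported $z$ that vanish on
$[-m,m]$. Otherwise we could find unit vectors $z^{(n)}$ with disjoint
supports and $Az^{(n)}\to0$. By Atkinson's theorem, $RA=I-K$ with $R$ bounded
and $K$ compact. So $z^{(n)}=Kz^{(n)}+o(1)$ would have a convergent
subsequence, although these vectors have mutual distance at least $1$.

Every finite word occurs in $A$, to any precision, outside $[-m,m]$, because a
long repetition of the word occurs. Given $B\in M$ and a finitely supported
$z$, apply this to a block of rows of $B$ that contains the support of $z$ and
its neighbors, and translate $z$ accordingly. We obtain
$\|Bz\|_p\ge c_0\|z\|_p$. Lemma \ref{lem:weight}, for the columns of $B$ in a
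finite interval and all rows that meet them, turns this into \eqref{eq:L} for
finitely supported $z$. Such $z$ are dense in $\ell^2$.

For the last claim, take $p=2$ and $c_0=1/\|A^{-1}\|_2$, and omit
Lemma \ref{lem:weight}.
\end{proof}

The heart of the proof is that the finite sections inherit \eqref{eq:L}, with
the same constant.

\begin{proposition}\label{prop:main}
Assume \eqref{eq:L} and fix $(u,v,w)\in U\times V\times W$. Then $P$ has no
zero on $\T$. With $\kappa=\kappa(u,v,w)$, we have
\[
\|B_Jx\|_2\ \ge\ c\,\|x\|_2
\]
for all $B\in M$, all finite intervals $J$ and all $x\in\C^J$.
\end{proposition}
\begin{proof}
All norms in this proof are $\ell^2$-norms. Suppose $P(t)=0$ with $|t|=1$. Let
$z_j=t^{-j}$ for $1\le j\le n$ and $z_j=0$ otherwise. The matrix in $M$ with
constant diagonals $u,v,w$ maps $z$ to a vector with at most four non-zero
entries, which are bounded independently of $n$. As $\|z\|=\sqrt n$, this
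contradicts \eqref{eq:L}.

We shall use the {\sl mirror symmetry} $(B_{ij})\mapsto(B_{-i,-j})$. It maps
$M(U,V,W)$ onto $M(W,V,U)$ and preserves \eqref{eq:L}. It replaces our triple
by $(w,v,u)$, and hence $\kappa$ by $-\kappa$. So it suffices to treat
$\kappa=-1$ and $\kappa=0$.
\medskip

{\bf The case $\kappa=-1$.} Here $u\ne0$, and both zeros of $P$ lie in $\D$.
Let $J=\{l,\dots,r\}$, so that $B_J$ consists of the rows $l+1,\dots,r+1$ and
the columns $l,\dots,r$ of $B$. Extend $x$ to a sequence $z$ by zero to the
right of $r$, and to the left of $l$ by the recurrence
\[
uz_{i-1}+vz_i+wz_{i+1}\ =\ 0,\qquad i\le l .
\]
Read from right to left, this recurrence has characteristic polynomial $P$, so
$z\in\ell^2$. Let $B'\in M$ arise from $B$ by putting $(u,v,w)$ in all rows
$i\le l$. Then $B'z$ equals $B_Jx$ in the rows $l+1,\dots,r+1$ and vanishes
elsewhere. Hence $\|B_Jx\|=\|B'z\|\ge c\|z\|\ge c\|x\|$.
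\medskip

{\bf The case $\kappa=0$.} For $n\in\N$, $F\in M_n$ and $x\in\C^n$ put
\[
\Phi(F,x)\ :=\ c^2\|x\|^2-\|Fx\|^2 .
\]
We have to show that $\Phi\le0$. Let $\beta$ be the zero of $P$ in $\D$. Then
$P(t)=(t-\beta)(ut+\gamma)$ with $|u|<|\gamma|$, and we put $\alpha:=-u/\gamma$.
From $w=-\beta\gamma$ and $v=\gamma-u\beta$ we get
\begin{equation}\label{eq:roots}
|\alpha|,|\beta|<1,\qquad w\alpha=u\beta,\qquad
u+v\alpha+w\alpha^2=0,\qquad w+v\beta+u\beta^2=0 .
\end{equation}

{\sl Step 1: The inequality
\begin{equation}\label{eq:rho}
\Phi(F,x)\ \le\ \rho\,\min\big(|wx_1|^2,\,|ux_n|^2\big)\qquad
\textrm{for all } n\in\N,\ F\in M_n,\ x\in\C^n
\end{equation}
holds with $\rho=1$.}

Continue the three diagonals of $F$ by $u,v,w$ to a matrix $H\in M_+$. Put
$m=n+1$, and let $G$ be the upper left $m\times m$ corner of $H$, with the
number $w\alpha=u\beta$ added to its last diagonal entry. The matrices $G$ and
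$G^\top$ have the same smallest singular value $\sigma$. Choose unit vectors
$\xi,\eta\in\C^m$ with $\|G\xi\|=\|G^\top\eta\|=\sigma$, and give them
geometric tails:
\[
\tilde\xi:=(\xi,\ \alpha\xi_m,\ \alpha^2\xi_m,\ \dots),\qquad
\tilde\eta:=(\eta,\ \beta\eta_m,\ \beta^2\eta_m,\ \dots).
\]
By \eqref{eq:roots}, these vectors are in $\ell^2(\N)$ and
\[
H\tilde\xi=(G\xi,0,0,\dots),\qquad H^\top\tilde\eta=(G^\top\eta,0,0,\dots).
\]
Now glue. Choose $(s,s')\ne(0,0)$ with $s'u\eta_1+sw\xi_1=0$. Define a
tridiagonal matrix $B'$ and a vector $z\ne0$ by
\[
B'_{ij}=H_{ij},\qquad B'_{-i,-j}=H_{ji},\qquad
z_j=s\tilde\xi_j,\qquad z_{-j}=s'\tilde\eta_j\qquad(i,j\in\N),
\]
together with $z_0=0$, the triple $(u,v,w)$ in row $0$, and $B'_{1,0}=u$,
$B'_{-1,0}=w$. Transposition and reversal of the indices each exchange the
sub- and the superdiagonal, so $B'\in M$. For $i\in\N$ we have
\[
(B'z)_i=s(H\tilde\xi)_i,\qquad (B'z)_0=0,\qquad
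(B'z)_{-i}=s'(H^\top\tilde\eta)_i .
\]
Thus $\|B'z\|^2=\sigma^2(|s|^2+|s'|^2)\le\sigma^2\|z\|^2$, and \eqref{eq:L}
gives $\sigma\ge c$. Since $G(x,0)=(Fx,\,ux_n)$, it follows that
$c^2\|x\|^2\le\|Fx\|^2+|ux_n|^2$, that is, $\Phi(F,x)\le|ux_n|^2$. By mirror
symmetry, also $\Phi(F,x)\le|wx_1|^2$.
\medskip

{\sl Step 2: If \eqref{eq:rho} holds for some $\rho>0$, then it holds for
$\rho/2$.}

Put $a=wx_1$, $a'=ux_n$ and $\mu=\min(|a|^2,|a'|^2)$. We may assume
$\Phi(F,x)>0$, and then $\mu>0$. Let $F'\in M_{2n+1}$ have two copies of $F$
as its diagonal blocks before and after the middle row, and let its remaining
entries on the three diagonals be $u,v,w$. Put $x'=(ax,\,0,\,-a'x)$. The middle
entry of $F'x'$ is $uax_n-wa'x_1=0$, so $F'x'=(aFx,\,0,\,-a'Fx)$. Moreover,
$wx'_1=a^2$ and $ux'_{2n+1}=-(a')^2$. Applying \eqref{eq:rho} to $(F',x')$
yields
\[
2\mu\,\Phi(F,x)\ \le\ \big(|a|^2+|a'|^2\big)\,\Phi(F,x)\ =\ \Phi(F',x')\ \le\ \rho\mu^2 .
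\]
Hence $\Phi(F,x)\le\rho\mu/2$, as claimed.
\medskip

So \eqref{eq:rho} holds for $\rho=1,\frac12,\frac14,\dots$, and $\Phi\le0$.
\end{proof}

It remains to let the intervals grow.
\medskip

\begin{proofof}{Theorems \ref{th:Fred} and \ref{th:FSM}}
Take $c$ from Lemma \ref{lem:lower}, and $\theta$ and $C$ from
Lemma \ref{lem:weight}. Fix a triple $(u,v,w)$. By Proposition
\ref{prop:main}, $v\notin E(u,w)$; put $\kappa=\kappa(u,v,w)$. By the same
proposition and Lemma \ref{lem:weight}, each finite square matrix $B_J$ is
invertible and $\|B_J^{-1}\|_q\le C$ for all $q$.
\medskip

{\sl Invertibility and convergence.} Let $B\in M$, let $\JJ$ be $\Z$ or a
half-axis $\{l,l+1,\dots\}$, and let $f\in\ell^q(\JJ)$. Take finite intervals
$J_n\subset\JJ$ such that each point of $\JJ$ lies in all but finitely many of
them. The vectors $x^{(n)}:=B_{J_n}^{-1}(f|_{J_n})$ have norm at most
$C\|f\|_q$. So a subsequence converges componentwise to some
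$x\in\ell^q(\JJ)$. Since each row has at most three non-zero entries,
$B_\JJ x=f$.

Now let $x\in\ell^q(\JJ)$ be any solution of $B_\JJ x=f$. Then
\[
\big(B_{J_n}(x^{(n)}-x|_{J_n})\big)_i\ =\
\sum_{j\in\JJ\setminus J_n}B_{i-\kappa,\,j}\,x_j,\qquad i\in J_n .
\]
We apply \eqref{eq:decay} with $I=J_n-\kappa$ and use that
$|i-k|\ge|j-k|-1$ whenever $B_{ij}\ne0$. This gives
\[
|x^{(n)}_k-x_k|\ \le\ \frac{2(u^*+v^*+w^*)}{c\,\theta}
\sum_{j\in\JJ\setminus J_n}\theta^{|j-k|}\,|x_j|,\qquad k\in J_n .
\]
For fixed $k$, the right-hand side tends to zero because $x$ is bounded. So
the whole sequence $x^{(n)}$ tends to $x$ componentwise, and in particular $x$
is unique. Thus $B_\JJ$ is invertible on $\ell^q(\JJ)$, and its FSM is
applicable with any cut-offs. For $\JJ=\Z$ we have $B_\JJ=S^\kappa B$, which
proves the assertions on bi-infinite systems.
\medskip

{\sl The index.} Let $B_+\in M_+$ be the compression of $B\in M$.
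\begin{itemize}\itemsep0pt
\item If $\kappa=0$, then $B_+=B_\N$. It is invertible, and the FSM is
applicable to it.
\item If $\kappa=-1$, then $B_+$ without its first row is the invertible
matrix $B_\N$. So $B_+$ is injective, and its range has codimension one.
\item If $\kappa=1$, then $B_+$ without its first column is the invertible
matrix $B_{\{2,3,\dots\}}$. So $B_+$ is surjective, and its kernel has
dimension one.
\end{itemize}
In each case $B_+$ is Fredholm of index $\kappa(u,v,w)$. The index does not
depend on the triple that we fixed, and so neither does $\kappa$. The
inequalities $u_*>w^*$ for $\kappa=-1$ and $u^*<w_*$ for $\kappa=1$ now follow
from \eqref{eq:cases}.

Finally, a pseudoergodic $A\in M$ is invertible on $\ell^2(\Z)$ by what we have
just shown. So we may take $c=1/\|A^{-1}\|_2$ in Lemma \ref{lem:lower}, and
Proposition \ref{prop:main} gives $\|B_J^{-1}\|_2\le\|A^{-1}\|_2$.
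\end{proofof}

\section{An example}
Consider the Hatano--Nelson model from \cite[Section 4]{LR}, where
$U=\{e^g\}$, $W=\{e^{-g}\}$ and $V=[-a,a]$ with $g>0$ and $0<a<2\sinh g$. The
subdiagonal dominates the other two diagonals. By a Neumann series, each
$A\in M$ is invertible with $\|A^{-1}\|_2\le(2\sinh g-a)^{-1}$, so (F) holds.
For the triple with $v=0$, the zeros of $P$ are $\pm{\rm i}e^{-g}\in\D$. Hence
$\kappa=-1$, and the system has to be moved up by one row.

For the parameters $g=1$, $a=2$ of that paper, Theorem \ref{th:FSM} gives
\[
\|A_J^{-1}\|_2\ \le\ (2\sinh1-2)^{-1}\ <\ 2.86
\]
for every finite interval $J$. This agrees with the norms computed there on
eight adapted intervals, the largest of which is $1.75$.

\begin{thebibliography}{99}
\bibitem{CCL}
{\sc S.~N.~Chandler-Wilde, R.~Chonchaiya} and {\sc M.~Lindner:} On the spectra
and pseudospectra of a class of non-self-adjoint random matrices and
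operators, {\it Operators and Matrices} {\bf 7} (2013), 739--775;
arXiv:1107.0177.

\bibitem{CWL}
{\sc S.~N.~Chandler-Wilde} and {\sc M.~Lindner:} Coburn's lemma and the finite
section method for random Jacobi operators, {\it J. Funct. Anal.} {\bf 270}
(2016), 802--841; arXiv:1505.05188.

\bibitem{CT}
{\sc J.~M.~Combes} and {\sc L.~Thomas:} Asymptotic behaviour of eigenfunctions
for multiparticle Schr\"odinger operators, {\it Commun. Math. Phys.} {\bf 34}
(1973), 251--270.

\bibitem{Davies}
{\sc E.~B.~Davies:} Spectral theory of pseudo-ergodic operators, {\it Commun.
Math. Phys.} {\bf 216} (2001), 687--704.

\bibitem{Lwiener}
{\sc M.~Lindner:} Fredholmness and index of operators in the Wiener algebra
are independent of the underlying space, {\it Operators and Matrices} {\bf 2}
(2008), 297--306.

\bibitem{Lsubs}
{\sc M.~Lindner:} The finite section method and stable subsequences, {\it
Applied Numerical Mathematics} {\bf 60} (2010), 501--512.

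\bibitem{LR}
{\sc M.~Lindner} and {\sc S.~Roch:} Finite sections of random Jacobi
operators, {\it SIAM J. Numer. Anal.} {\bf 50} (2012), 287--306;
arXiv:1011.0907.

\bibitem{RRR}
{\sc V.~S.~Rabinovich, S.~Roch} and {\sc J.~Roe:} Fredholm indices of
band-dominated operators, {\it Integral Equations Operator Theory} {\bf 49}
(2004), 221--238.

\bibitem{RRSbook}
{\sc V.~S.~Rabinovich, S.~Roch} and {\sc B.~Silbermann:} {\it Limit Operators
and Their Applications in Operator Theory}, Birkh\"auser 2004.

\bibitem{RRSsubs}
{\sc V.~S.~Rabinovich, S.~Roch} and {\sc B.~Silbermann:} On finite sections of
band-dominated operators, {\it Operator Theory: Advances and Applications}
{\bf 181} (2008), 385--391.

\bibitem{SS}
{\sc C.~E.~Shin} and {\sc Q.~Sun:} Stability of localized operators, {\it J.
Funct. Anal.} {\bf 256} (2009), 2417--2439; arXiv:0811.1612.
\end{thebibliography}
\end{document}
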